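# A Short Proof of the Projection Bound for Honest Multi-Outcome Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint inference with a random forest rests on a comparison between the covariance of a tree and that of its Hájek projection. This paper gives a short proof of the comparison in Nareklishvili (2025, Theorem 1). It covers honest, regular, random-split trees for vector outcomes or, under overlap, treatment effects. The covariate density and the conditional covariance are bounded above and below, and the conditional mean is Lipschitz. The main step is one application of Hölder's inequality to the expected weight of an observation. With $p$ covariates and subsamples of size $s$, it improves the usual factor $(\log s)^p$ to $(\log s)^q$ for every $q>p-1$. The original theorem also has a clause on off-diagonal entries, which fails for correlated outcomes. We replace it with a formula for those entries.

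**Keywords:** random forest, multiple outcomes, Hájek projection, Hölder's inequality

## 1 Introduction

A confidence ellipsoid for several treatment effects requires a joint normal approximation. For a random forest, the standard route is to replace the estimator by its Hájek projection, a sum of independent terms. Suppose each tree $T$ uses $s=N^\beta$ of the $N$ observations, with $0<\beta<1$, and let $\mathring T$ be its projection. The main theorem of Nareklishvili (2025) justifies the replacement through the limit

$$\frac sN\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(T)\big)\to0. \tag{1}$$

The difficulty is to bound $\mathbb V(\mathring T)$ from below. The original argument imports a scalar bound from Wager and Athey (2018) and then inverts the matrix by expanding determinants.

We prove (1) directly. Let $w$ be the expected weight that a tree gives an observation, conditional on that observation's covariates and treatment. Up to a negligible error, $\mathbb V(\mathring T)$ is at least a constant times $s\mathbb E w^2$ in every direction. The mean of $w$ is of order $1/s$, because leaf weights sum to one. Its moments of order $t<1$ exceed $1/s$ by at most a logarithmic factor, because a leaf holds few points. Hölder's inequality then forces the second moment to be large.

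The assumptions are honesty, random splits, regular splits, overlap, a covariate density bounded above and below, and a Lipschitz conditional mean. The conditional covariance matrix must be bounded and uniformly positive definite. Under these conditions we obtain (1) and the original bounds on the entries of $\mathbb V(T)$. Section 4 also identifies which readings of the original statement are false, and Appendix E gives counterexamples.

## 2 Related Literature

The closest argument is that of Wager and Athey (2018, Lemma 4 and Theorem 5). The reduction to $\mathbb E w^2$ is theirs, as is the idea that a weight of known mean concentrated on a small set has a large second moment. They truncate $w$ at order $s^{-2}$ and estimate the probability of exceeding that level through the incomplete gamma function. This gives the factor $(\log s)^p$, and further arguments extend it to double-sample and causal trees. Peng et al. (2022) give another proof for scalar outcomes with independent additive noise. They compare the tree with a randomized nearest-neighbor rule and obtain the factor $(\log s)^{2p-2}$. Li (2020) uses the criterion (1) for predictions at several points. Näf et al. (2023) build on the Wager–Athey results to treat Hilbert-space outcomes, and their Theorem 5 is a counterpart of formula (4) below.

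Our proof replaces the truncation and gamma asymptotics by Hölder's inequality and the integral $\int_0^1y^{h-1}dy=1/h$. A single identity for the projected noise covers vector outcomes, sample splitting and treatment effects together. It needs neither determinants nor continuity of second moments.

We keep two earlier ideas and prove both in the form required. A leaf contains the box spanned by any two of its points (Lin and Jeon, 2006), and regular random splits shrink the leaf (Meinshausen, 2006; Wager and Athey, 2018, Lemma 2). Beyond elementary inequalities, the only result cited in the proof of Theorem 1 is the Vapnik–Chervonenkis inequality.

## 3 Random Forests for Multiple Outcomes

The observations $D_i=(X_i,W_i,Y_i)$ are i.i.d., with $X_i\in[0,1]^p$ and $Y_i\in\mathbb R^d$. The dimensions and the test point $x\in[0,1]^p$ are fixed. Write $Z_i=(X_i,W_i)$, and call each possible value of $W_i$ an *arm*.

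For outcome prediction there is one arm, $W_i\equiv1$. For treatment effects, $W_i\in\{0,1\}$, and we reverse the sign of the control outcomes. In both cases the tree estimate is then the sum of the arms' leaf averages.

A tree is grown on $D_1,\dots,D_s$ by axis-parallel splits, using independent randomness $\xi$. This randomness also selects an estimation sample $\mathcal I\subseteq\{1,\dots,s\}$ with $|\mathcal I|\ge\kappa s$, for a constant $\kappa>0$. If $L$ is the leaf containing $x$, the estimate is

$$T=\sum_{i=1}^sS_iY_i,\qquad S_i=\frac{1\{i\in\mathcal I,\ X_i\in L\}}{\#\{j\in\mathcal I:X_j\in L,\ W_j=W_i\}},$$

where $0/0=0$. The forest $\mathcal F$ averages $\bar T=\mathbb E_\xi T$ over all subsamples of size $s$ from $D_1,\dots,D_N$.

As usual, $\bar T$ is assumed symmetric in the observations. We may therefore include a uniform relabeling of the subsample in $\xi$, which changes neither $\bar T$ nor the law of $T$. The pairs $(D_i,S_i)$ are then exchangeable. Define

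$$w(Z_1)=\mathbb E[S_1\mid Z_1]\in[0,1],\qquad v_s=s\,\mathbb E\big[w(Z_1)^2\big].$$

The Hájek projection of a square-integrable statistic $G$ is

$$\mathring G=\mathbb EG+\sum_i\big(\mathbb E[G\mid D_i]-\mathbb EG\big).$$

It is an orthogonal projection, so $\mathbb V(\mathring G)\preceq\mathbb V(G)$. Here $\mathbb V$ denotes the covariance matrix and $\preceq$ the positive semidefinite order. The statistics $T$ and $\bar T$ have the same projection, and $\mathbb V(\bar T)\preceq\mathbb V(T)$.

## 4 Large Sample Properties

The following conditions make Assumptions 5–9 of Nareklishvili (2025) precise.

**Assumption 1 (Honesty).** *Let $\mathcal G_i$ be the $\sigma$-field generated by $\xi$, the splits, $Z_i$, and all $D_j$ with $j\ne i$. On the event $\{S_i>0\}$, the law of $Y_i$ given $\mathcal G_i$ equals its law given $Z_i$.*

This holds whenever the splits ignore the outcomes in $\mathcal I$, as in the sample-splitting scheme of the original paper. The splits may depend on all covariates, all treatments and all remaining outcomes.

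**Assumption 2 (Data Generating Process).** *The density of $X_i$ is bounded away from zero and infinity on $[0,1]^p$. In each arm, $m(z)=\mathbb E[Y_i\mid Z_i=z]$ is Lipschitz in the covariates. The matrix $\Gamma(z)=\mathbb V(Y_i\mid Z_i=z)$ satisfies $\lambda I_d\preceq\Gamma(z)\preceq\Lambda I_d$ for constants $0<\lambda\le\Lambda<\infty$.*

Positive conditional variance is meant in the matrix sense. Positive diagonal entries would not suffice: two identical outcomes make $\mathbb V(\mathring T)$ singular, and (1) is then undefined. The upper bound on $\Gamma$ follows from the Lipschitz second moments assumed in the original paper.

**Assumption 3 (Random Splits).** *Consider the path from the root to $L$. Given that another split occurs, and given the coordinates of the earlier splits, each coordinate is chosen with probability at least $\pi/p$, for a constant $\pi\in(0,1]$.*

**Assumption 4 (Regular Splits).** *There are constants $\alpha\in(0,1/2]$ and $k\ge1$, and an index set $\mathcal J$ selected by $\xi$ with $|\mathcal J|\ge\kappa s$, such that:*

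- *each child node receives at least a fraction $\alpha$ of its parent's $\mathcal J$-observations;*
- *in at least one arm, $L$ contains at most $k$ estimation observations;*
- *the event $E$ that some arm has no estimation observation in $L$ has probability $O(1/s)$.*

The set $\mathcal J$ may be the training sample, the estimation sample or the whole subsample. The last condition relaxes the usual requirement that the leaf averages always be defined.

**Assumption 5 (Overlap).** *The probability of each arm given $X_i$ is bounded away from zero.*

Below, $c$ and $C$ are positive constants that do not depend on $s$ or $N$ and may change between occurrences. All bounds are asserted for sufficiently large $s$. The first lemma is the main step.

**Lemma 1.** *Under Assumptions 2, 4 and 5, $v_s\ge c(\log s)^{-q}$ for every fixed $q>p-1$.*

*Proof.* See Appendix A. □

The second lemma shows that the conditional mean is nearly constant on the leaf.

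**Lemma 2.** *Under Assumptions 2–5, $\mathbb E[\operatorname{diam}L]\le Cs^{-\gamma}$ for some $\gamma\in(0,1]$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Let Assumptions 1–5 hold, and fix $q>p-1$.*

*(i) We have $cI_d\preceq\mathbb V(T)\preceq CI_d$. In particular, all entries of $\mathbb V(T)$ are bounded, and each diagonal entry is at least $c$.*

*(ii) The projection satisfies*

$$\mathbb V(\mathring T)=s\,\mathbb E\big[w(Z_1)^2\,\Gamma(Z_1)\big]+O(s^{-\gamma/2}),\qquad \mathbb V(\mathring T)\succeq\frac{\lambda v_s}{2}I_d\succeq\frac{c}{(\log s)^q}I_d. \tag{2}$$

*(iii) Consequently,*

$$\frac sN\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(\bar T)\big)\le\frac sN\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(T)\big)\le C\,\frac{s(\log s)^q}{N}. \tag{3}$$

*The right side tends to zero when $s=\lfloor N^\beta\rfloor$, for every $\beta\in(0,1)$.*

*Proof.* See Appendix C. □

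Two points relate this to the original statement.

**Off-diagonal entries.** The original theorem attaches the order $o((\log s)^{-p})$ to the off-diagonal entries of $\mathbb V(\mathring T)$, and its equation (48) asserts that they have this order. This is false in general. With one arm and Lipschitz $\Gamma$, formula (2) becomes

$$\mathbb V(\mathring T)=v_s\,\Gamma(x)+O(s^{-\gamma/2}). \tag{4}$$

An off-diagonal entry is then $o((\log s)^{-p})$ exactly when the two outcomes are conditionally uncorrelated at $x$ (Appendix E.1). The bound (3) needs no such restriction.

**The averaged tree.** The original paper uses one symbol for $T$ and $\bar T$. The upper bound in (i) and the limit in (iii) hold for both. The lower bound in (i) holds for $T$ and can fail for $\bar T$ (Appendix E.2).

Theorem 1 yields the intended approximation of the forest. Write $\mu=\mathbb ET$, $\Sigma=(s/N)\mathbb V(\mathring T)$ and $\varepsilon_i=Y_i-m(Z_i)$.

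**Corollary 1.** *Let Assumptions 1–5 hold, with $s=\lfloor N^\beta\rfloor$ and $0<\beta<1$. Then $\mathbb V(\mathring{\mathcal F})=\Sigma$ and $\mathbb E\|\Sigma^{-1/2}(\mathcal F-\mathring{\mathcal F})\|^2\to0$. If in addition*

$$\lim_{a\to\infty}\ \sup_z\ \mathbb E\big[\|\varepsilon_1\|^21\{\|\varepsilon_1\|>a\}\mid Z_1=z\big]=0, \tag{5}$$

*then $\Sigma^{-1/2}(\mathcal F-\mu)\xrightarrow{d}\mathcal N(0,I_d)$.*

*Proof.* See Appendix D. □

A bounded conditional moment of any order above two implies (5). The original paper asserts normality without a tail condition, but Appendix E.3 shows that second moments alone do not suffice.

## 5 Conclusion

For honest, regular, random-split trees under the stated distributional conditions, the projection bound reduces to one scalar weight function. Its mean and one fractional moment give a lower bound on its second moment, and hence on the projected variance in every direction. Correlation between outcomes requires no separate argument as long as their conditional covariance is uniformly positive definite.

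## A Lemma 1

*Proof.* Let $B$ be the box with opposite corners $x$ and $X_1$. If $S_1>0$, then $L$ contains both corners, so $B\subseteq L$. By Assumption 4, some arm then has at most $k$ observations of $\mathcal I\setminus\{1\}$ in $B$.

Given $\xi$ and $Z_1$, each arm's count is binomial with mean at least $cs\operatorname{vol}(B)$, by Assumptions 2 and 5. Any binomial variable $K$ satisfies $\mathbb P(K\le k)\le2^k\mathbb E2^{-K}\le2^ke^{-\mathbb EK/2}$. Since $S_1\le1$,

$$w(Z_1)\le C\exp\Big(-cs\prod_{j=1}^p|X_{1j}-x_j|\Big).$$

Fix $t\in(0,1)$ with $(p-1)/(1-t)\le q$, and put $h=1/\log s$. Substitute $y_j=|X_{1j}-x_j|$ and integrate over $y_1$, using $\int_0^1e^{-ay}dy\le\min(1,1/a)\le a^{h-1}$. As the density is bounded,

$$s\,\mathbb Ew^t\le Cs\int_{[0,1]^p}e^{-cts\,y_1\cdots y_p}\,dy\le Cs^h\Big(\int_0^1y^{h-1}dy\Big)^{p-1}\le C(\log s)^{p-1}.$$

By exchangeability, $s\mathbb Ew=\mathbb E\sum_iS_i\ge1-\mathbb P(E)\ge1/2$. Hölder's inequality now gives

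$$\tfrac14\le(s\,\mathbb Ew)^{2-t}\le(s\,\mathbb Ew^2)^{1-t}\,(s\,\mathbb Ew^t)\le Cv_s^{1-t}(\log s)^{p-1}.$$

Hence $v_s\ge c(\log s)^{-q}$. □

## B Lemma 2

We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). If a class of sets cuts out at most $\Delta(n)$ subsets from any $n$ points, the empirical measure $P_n$ of $n$ i.i.d. draws from $P$ satisfies

$$\mathbb P\Big(\sup_A|P_n(A)-P(A)|>\eta\Big)\le8\Delta(n)e^{-n\eta^2/32},$$

where $A$ ranges over the class. For sets of the form box $\times$ {arm}, we may take $\Delta(n)=2(n+1)^{2p}$.

*Proof.* Given $\xi$, apply this inequality to $\mathcal I$ and $\mathcal J$ with $n\eta=s^{2/3}$. On an event $\Omega$ of probability $1-O(1/s)$, the count of either sample in every box $B$ and every arm is within $s^{2/3}$ of its mean. These means lie between $cs\operatorname{vol}(B)$ and $Cs\operatorname{vol}(B)$.

Let $r=\lfloor\log s/(4\log(1/\alpha))\rfloor$. Every node $B$ of depth at most $r$ holds at least $\alpha^r\kappa s\ge\kappa s^{3/4}$ observations of $\mathcal J$. On $\Omega$, it follows that $s\operatorname{vol}(B)\ge cs^{3/4}$ and that all the counts in $B$ are within constant factors of $s\operatorname{vol}(B)$. This has two consequences on $\Omega$.

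- Such a node has more than $k$ estimation observations in each arm, so it is not $L$.
- In each of the first $r$ splits on the path to $L$, both children receive at least a constant fraction $\delta\in(0,1)$ of the parent's volume. The side that is cut is therefore multiplied by at most $1-\delta$.

Fix a coordinate. If the path has at least $l$ splits, let $Q_l=(1-\delta)^{n_l}$, where $n_l$ of the first $l$ splits use that coordinate. Otherwise let $Q_l=0$. Assumption 3 gives $\mathbb EQ_{l+1}\le(1-\delta\pi/p)\,\mathbb EQ_l$. On $\Omega$, the corresponding side of $L$ has length at most $Q_r$. Summing over coordinates,

$$\mathbb E[\operatorname{diam}L]\le p(1-\delta\pi/p)^r+p\,\mathbb P(\Omega^c)\le Cs^{-\gamma}.\qquad\square$$

## C Theorem 1

*Proof.* Let $\theta=\sum_am(x,a)$, where $a$ ranges over the arms. Write

$$T=\theta+M+R,\qquad M=\sum_iS_i\varepsilon_i,\qquad R=\sum_iS_im(Z_i)-\theta.$$

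The remainder $R$ is bounded. Outside $E$, the weights in each arm sum to one, so $\|R\|\le C\operatorname{diam}L$. Lemma 2 gives

$$\mathbb E\|R\|^2\le Cs^{-\gamma}. \tag{6}$$

(i) All the weights are $\mathcal G_i$-measurable, as are $R$ and the $\varepsilon_j$ with $j\ne i$. By honesty, $S_i\varepsilon_i$ has conditional mean zero and conditional covariance $S_i^2\Gamma(Z_i)$ given $\mathcal G_i$. The cross terms therefore vanish, and

$$\mathbb V(T)=\mathbb V(M)+\mathbb V(R),\qquad\mathbb V(M)=\mathbb E\sum_iS_i^2\,\Gamma(Z_i).$$

The sum $\sum_iS_i^2$ is at most $2$, and outside $E$ it is at least $1/k$. Together with Assumption 2 and (6), this proves (i).

(ii) For $i\ne1$, the observation $D_1$ is $\mathcal G_i$-measurable, so $\mathbb E[S_i\varepsilon_i\mid D_1]=0$. For every bounded measurable $\varphi$, honesty gives

$$\mathbb E[S_1\varphi(D_1)]=\mathbb E\big[S_1\mathbb E[\varphi(D_1)\mid Z_1]\big]=\mathbb E[w(Z_1)\varphi(D_1)].$$

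Thus $\mathbb E[S_1\mid D_1]=w(Z_1)$, and

$$\mathring M=\sum_{i=1}^sw(Z_i)\varepsilon_i,\qquad\mathbb V(\mathring M)=s\,\mathbb E\big[w(Z_1)^2\Gamma(Z_1)\big]\succeq\lambda v_sI_d. \tag{7}$$

By linearity, $\mathring T=\theta+\mathring M+\mathring R$. Projection does not increase covariance, so $\mathbb V(\mathring M)=O(1)$ and $\mathbb V(\mathring R)=O(s^{-\gamma})$. The Cauchy–Schwarz inequality yields $\mathbb V(\mathring T)=\mathbb V(\mathring M)+O(s^{-\gamma/2})$. By Lemma 1 this error is $o(v_s)$, which proves (2).

(iii) By (ii), $\mathbb V(\mathring T)^{-1}\preceq C(\log s)^qI_d$. By (i), $\mathbb V(\bar T)\preceq\mathbb V(T)\preceq CI_d$. These bounds give (3). □

## D Corollary 1

*Proof.* The Hoeffding decomposition (Hoeffding, 1948; Efron and Stein, 1981) writes a symmetric square-integrable kernel as

$$\bar T-\mu=\sum_{\emptyset\ne A\subseteq\{1,\dots,s\}}g_{|A|}(D_A).$$

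The terms are centered, those with distinct index sets are uncorrelated, and $g_1(D_1)=\mathbb E[T\mid D_1]-\mu$.

A set of $j$ indices lies in a fraction $\rho_j=\binom sj/\binom Nj\le(s/N)^j$ of the subsamples. The order-$j$ part of $\mathcal F$ therefore has covariance $\rho_j^2\binom Nj\mathbb V(g_j)=\rho_j\binom sj\mathbb V(g_j)$. The first-order part is $\mathring{\mathcal F}-\mu=(s/N)\sum_{i\le N}g_1(D_i)$, with covariance $\Sigma$. The other parts give $\mathbb V(\mathcal F-\mathring{\mathcal F})\preceq(s/N)^2\mathbb V(\bar T)$. By (3),

$$\mathbb E\|\Sigma^{-1/2}(\mathcal F-\mathring{\mathcal F})\|^2\le\frac sN\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(\bar T)\big)\to0.$$

Next let $U_i=(s/N)\Sigma^{-1/2}w(Z_i)\varepsilon_i$ for $i\le N$. These vectors are i.i.d. and centered. By (2), (6) and (7),

$$\mathbb E\Big\|\Sigma^{-1/2}(\mathring{\mathcal F}-\mu)-\sum_iU_i\Big\|^2=\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(\mathring R)\big)\to0.$$

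In particular, $\mathbb V(\sum_iU_i)\to I_d$. Also, (2) gives $\|U_i\|\le b\,w(Z_i)\|\varepsilon_i\|$, where $b^2=2s/(\lambda Nv_s)\to0$. Since $w\le1$ and $Nb^2\mathbb Ew^2=2/\lambda$, condition (5) implies that for every $\eta>0$,

$$N\,\mathbb E\big[\|U_1\|^21\{\|U_1\|>\eta\}\big]\le\frac2\lambda\sup_z\mathbb E\big[\|\varepsilon_1\|^21\{\|\varepsilon_1\|>\eta/b\}\mid Z_1=z\big]\to0.$$

This is Lindeberg's condition, so $\sum_iU_i\xrightarrow{d}\mathcal N(0,I_d)$. Slutsky's theorem completes the proof. □

## E Counterexamples

Nothing in this appendix is used in the proofs above. The examples use the following *median tree*, with one arm, uniform covariates and $\mathcal I=\mathcal J=\{1,\dots,s\}$.

At a node with $n\ge2$ points, choose a coordinate uniformly at random. Cut at the $(\lfloor n/2\rfloor+1)$-th smallest value of that coordinate, and send the point on the cut to the upper child. This tree satisfies Assumptions 1 and 3–5 with $\pi=1$, $\alpha=1/3$ and $k=1$.

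### E.1 Off-Diagonal Entries

Take any one-arm tree under Assumptions 1–5, and suppose $\Gamma$ is Lipschitz. Since $w^2\le w$,

$$s\,\mathbb E\big[w(Z_1)^2\|X_1-x\|\big]\le\mathbb E\sum_iS_i\|X_i-x\|\le\mathbb E[\operatorname{diam}L].$$

Hence (2) and Lemma 2 imply (4). Lemma 1 with $q<p$ gives $v_s(\log s)^p\to\infty$. It follows that $(\log s)^p\,\mathbb V(\mathring T)_{jl}$ tends to $+\infty$, $0$ or $-\infty$ according as $\Gamma_{jl}(x)$ is positive, zero or negative.

The median tree with a correlated, nonsingular Gaussian $Y$ independent of $X$ is therefore a counterexample to the off-diagonal clause. With negative correlation, the entry does not even have a lower bound of order $o((\log s)^{-p})$.

### E.2 The Variance of the Averaged Tree

Take the median tree with $p=2$, $x=0$ and $s=2^r$. Let $Y$ be standard normal and independent of $X$. The tree selects one index $i(\xi)$, so for an independent copy $\xi'$ of $\xi$,

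$$\mathbb V(\bar T)=\mathbb P\big(i(\xi)=i(\xi')\big).$$

On the path to $L$, cutting a node with $n$ points multiplies one side by $B_n$, the $(n/2+1)$-th of $n$ uniform order statistics. The retained points are again independent and uniform in the child. Now $-\log B_n$ has the law of $\sum_{j=n/2+1}^ne_j/j$, with independent standard exponentials $e_j$. Hence $\mathbb E|\log(2B_n)|=O(n^{-1/2})$, which is summable over $n=2,4,8,\dots$.

Let $H(\xi)\sim\mathrm{Binomial}(r,1/2)$ count the cuts on the path along the first coordinate. The selected point is uniform in $L$, so $\log_2X_{i(\xi),1}+H(\xi)$ is bounded in $L^1$. On the event $i(\xi)=i(\xi')$, the quantity $|H(\xi)-H(\xi')|$ is therefore at most a variable with bounded mean. But $|H(\xi)-H(\xi')|\to\infty$ in probability, by the central limit theorem. Thus $\mathbb V(\bar T)\to0$.

### E.3 Normality without a Tail Condition

Take the median tree with $p=d=1$ and $x=0$. It returns the outcome at the smallest covariate. Given $X=z>0$, let $Y$ equal $1/z$ or $-1/z$ with probability $z^2/2$ each, and zero otherwise. The first two conditional moments are the constants $0$ and $1$, so Assumption 2 holds and $\mu=0$.

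Since $\mathbb E[|Y|\mid X=z]=z$, we have $\mathbb E|\mathcal F|\le\mathbb E|T|=1/(s+1)$. Theorem 1 gives $\Sigma\ge cs/(N\log s)$. For $\beta>1/3$,

$$\mathbb E|\Sigma^{-1/2}\mathcal F|\le C\Big(\frac{N\log s}{s^3}\Big)^{1/2}\to0.$$

The standardized forest therefore converges to zero in probability, and not to a standard normal law.
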